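# A Short Convergence Proof for Decentralized Predictive Control under a Corrected Disturbance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Filotheou, Nikou and Dimarogonas (arXiv:1710.09204), which asserts that a decentralized predictive controller drives each disturbed agent to its terminal set. That theorem is false as stated, so it cannot be proved at full strength. We give two counterexamples and a short proof of a corrected version.

The correction adds one explicit bound on the disturbance. It also requires each agent's previous plan, with its error margin, to respect the updated constraints. This requirement is automatic when the constraint sets are fixed, as they are in the original proof. Under these two conditions and the original hypotheses, with positive definite weights, we obtain recursive feasibility, an exponential input-to-state estimate, and permanent entry into the terminal set in finite time. The proof uses only the Grönwall and triangle inequalities and elementary calculus.

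**Index Terms.** Multi-Agent Systems, Nonlinear Model Predictive Control, Constraint Tightening, Input-to-State Stability.

## I. Introduction

Predictive control suits *multi-agent navigation* because collision avoidance and connectivity can be imposed directly as constraints. Filotheou, Nikou and Dimarogonas [1] proposed a sampled-data scheme in which each agent plans with its nominal model and tightens its constraints to allow for disturbances. Their main result [1, Theorem 2] states that, under a bound on the disturbance, every tracking error converges to the terminal set of the controller.

The underlying techniques have a long history. Terminal costs with a local linear feedback are used in [2]. In [3], Lipschitz-based tightening and two nested terminal sets give input-to-state stability (ISS) in discrete time. The authors of [4] develop regional practical ISS results for sampled-data controllers, and the robustness of nominal continuous-time schemes is studied in [5]. Separate conditions for feasibility and for convergence of a distributed scheme appear in [6]. In [7], feasibility of a more general tube scheme follows from the nesting of successive tubes, and practical stability from comparison functions and a Lyapunov result. Sequential planning under coupled constraints is treated in [8].

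The contribution of this paper is twofold. First, we show that [1, Theorem 2] fails for two independent reasons. Its disturbance bound does not keep the error in the terminal set, and the constraint sets can change so as to destroy feasibility. Second, we prove its conclusion after adding one hypothesis against each failure, namely inequality (13) and Assumption 3.

The proof follows a single quantity, the square root of the remaining cost of the current plan. This quantity decays exponentially between samples. By the triangle inequality, it increases at a sample by at most a constant times the disturbance. Summing a geometric series finishes the argument. The Pontryagin-difference identities, the Lipschitz estimates of cost differences and the ISS-Lyapunov theorem used in [1] are not needed. Nor do we need a stability theorem of the kind used in [3], [4], [7], or any regularity of the value function.

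Several ingredients are borrowed:

- The shifted candidate and the nested tubes come from [2], [3], [7].
- The square root of the value function is used for linear discrete-time systems in [9].
- Extending a local cost bound by compactness is standard [10].
- Geometric decay of the cost along undisturbed optimal trajectories appears in [11].

Our part is their combination into a direct sampled-data proof, the handling of the last segment of the horizon, and the counterexamples.

Section II fixes notation and Section III describes the problem. Section IV states the corrected theorem, Section V gives the counterexamples, and Section VI concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For positive definite $P$, let $\|x\|_P=(x^\top Px)^{1/2}$. The closed Euclidean ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, and $\oplus$ is Minkowski addition. Given $L>0$, define the increasing convex function
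$$\rho(s)=\frac{\exp(Ls)-1}{L}.$$

**Property 1** (Grönwall's inequality [12, Ch. 3]). Let $g$ be $L$-Lipschitz in its first argument. Let $\dot y=g(y,u)$ and $\dot z=g(z,u)+w$ with the same input $u$ and with $\|w\|\le\omega$. Then, for $s\ge0$,
$$\|z(s)-y(s)\|\le \|z(0)-y(0)\|\exp(Ls)+\omega\rho(s).\tag{1}$$

This is the only cited result used in the proofs.

## III. Problem Formulation

### A. System Model

The setting is that of [1]. Agents $i\in\mathcal V=\{1,\dots,N\}$ are balls of radii $r_i$. They move inside a ball $\mathcal D\subset\mathbb R^n$ that contains static spherical obstacles, according to
$$\dot x_i=f_i(x_i,u_i)+w_i(x_i,t),\qquad u_i\in\mathcal U_i=\mathcal B(0,\widetilde u_i),\qquad\|w_i\|\le\widetilde w_i,\tag{2}$$
where $w_i$ is continuous and $\widetilde u_i,\widetilde w_i>0$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable and vanishes at $(0,0)$. It is $L_i$-Lipschitz in $x\in\mathbb R^n$, uniformly in $u\in\mathcal U_i$, for some $L_i>0$.

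Agent $i$ knows its own state and the obstacles. It also knows the states and latest predictions of the agents within its sensing range $d_i$, which exceeds every contact distance. The agents that it senses at time $0$ form its *neighboring set* $\mathcal N_i$. As in [1], these sets are nonempty and the initial configuration is free of collisions.

### B. Objectives

Agent $i$ should approach a goal $x_{i,\mathrm{des}}$ while keeping a clearance $\varepsilon>0$ from the obstacles and from the boundary of $\mathcal D$. It should also satisfy
$$\|x_i-x_j\|\ge r_i+r_j+\varepsilon\quad(j\text{ sensed}),\qquad\|x_i-x_j\|\le d_i-\varepsilon\quad(j\in\mathcal N_i).\tag{3}$$
Initial conditions are called *feasible* in [1] if some inputs take all agents to their goals without collision or loss of a neighbor.

### C. Problem Statement

**Problem 1.** Find explicit conditions under which the controller of [1] is defined for all times and each tracking error eventually remains in its terminal set.

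## IV. Main Results

The analysis is the same for every agent, so we fix $i$ and omit the index.

### A. Error Dynamics and Constraints

With $e=x-x_{\mathrm{des}}$ and $g(e,u)=f(e+x_{\mathrm{des}},u)$, the dynamics become
$$\dot e=g(e,u)+w.\tag{4}$$
The sampling times are $t_k=kh$ for $k\ge0$, and the prediction horizon is $T>h>0$. Put
$$\nu=\rho(T)-\rho(T-h)=\rho(h)\exp(L(T-h)).\tag{5}$$

For $t\in[t_k,t_k+T]$, let $\mathcal E_k(t)\subseteq\mathcal D-x_{\mathrm{des}}$ be the set of errors allowed at time $t$ when the agent plans at $t_k$. In [1] it is given by the constraints of Section III-B, with the other agents at their predicted positions. The analysis there treats all these sets as one fixed set $\mathcal E$. We allow any family of sets that satisfies Assumptions 2 and 3 below.

### B. Decentralized Control Design

Let $F(e,u)=e^\top Qe+u^\top Ru$ and $V(e)=e^\top Pe$, with $P,Q,R$ symmetric and positive definite. (In [1], $Q$ is described both as definite and as semidefinite, but Lemma 1 there requires definiteness.) For $0<\varepsilon_\Omega<\varepsilon_\Psi$, set
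$$a=\sqrt{\varepsilon_\Psi},\quad b=\sqrt{\varepsilon_\Omega},\quad\Psi=\{e:\|e\|_P\le a\},\quad\Omega=\{e:\|e\|_P\le b\}.$$

At time $t_k$ the agent solves the following finite-horizon optimal control problem (FHOCP) over piecewise continuous inputs with values in $\mathcal U$:
$$\begin{aligned}
\text{minimize}\quad&V(\bar e(t_k+T))+\int_{t_k}^{t_k+T}F(\bar e,\bar u)\,dt\\
\text{subject to}\quad&\dot{\bar e}=g(\bar e,\bar u),\quad\bar e(t_k)=e(t_k),\quad\bar e(t_k+T)\in\Omega,\\
&\mathcal B\big(\bar e(t),\widetilde w\rho(t-t_k)\big)\subseteq\mathcal E_k(t),\quad t\in[t_k,t_k+T].
\end{aligned}\tag{6}$$
The last line is the tightened constraint of [1], written as an inclusion. As in [1], the definition of the controller presupposes that a feasible FHOCP attains its minimum.

We call the chosen minimizer $(\bar e_k,\bar u_k)$ the *plan*, and
$$\mathcal T_k(t)=\mathcal B\big(\bar e_k(t),\widetilde w\rho(t-t_k)\big)$$
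its *tube*. The agent applies $\bar u_k$ on $[t_k,t_{k+1})$.

**Assumption 2.** There is a linear feedback $\kappa$ such that, for all $e\in\Psi$,
$$\kappa(e)\in\mathcal U,\qquad 2e^\top Pg(e,\kappa(e))+F(e,\kappa(e))\le0.\tag{7}$$
Moreover, for all $k$ and all $t\in[t_k,t_k+T]$,
$$\Psi\oplus\mathcal B\big(0,\widetilde w\rho(T-h)\big)\subseteq\mathcal E_k(t).\tag{8}$$

This restates Assumptions 5 and 6 of [1]. There the two ellipsoids are intersected with $\mathcal E$. That changes nothing, since a nonempty intersection satisfying (8) is both open and closed in the connected ellipsoid.

By (7), a nominal trajectory $y$ that starts in $\Psi$ and uses $\kappa$ stays in $\Psi$. For $t'\le t''$ it satisfies
$$V(y(t''))+\int_{t'}^{t''}F(y,\kappa(y))\,dt\le V(y(t')).\tag{9}$$

**Assumption 3.** Whenever plan $k$ exists, $\mathcal T_k(t)\subseteq\mathcal E_{k+1}(t)$ for $t\in[t_{k+1},t_k+T]$.

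If $\mathcal E_k(t)$ does not depend on $k$, Assumption 3 follows from (6). It is therefore no restriction in the fixed-set setting of the proof in [1].

The disturbance bound of [1, Theorem 2] reads
$$\widetilde w\le\frac{\varepsilon_\Psi-\varepsilon_\Omega}{L_V\,\nu},\qquad L_V=2\|P\|\max_{e\in\Psi}\|e\|.\tag{10}$$
To state the additional bound we need the following lemma.

**Lemma 1.** Under Assumptions 1 and 2 there is $\mu\ge1$, independent of $\widetilde w$, such that
$$|2e^\top Pg(e,u)|\le\mu F(e,u),\qquad e\in\mathbb R^n,\ u\in\mathcal U.\tag{11}$$

*Proof.* See Appendix A. ∎

Let $\bar F$ be the maximum of $F$ on $(\mathcal D-x_{\mathrm{des}})\times\mathcal U$, and define
$$\begin{gathered}
p=\|P\|^{1/2},\qquad c=(\|P\|+T\|Q\|)^{1/2},\qquad q=\frac{\lambda_{\min}(Q)}{\|P\|},\\
\beta=1+\frac{T\bar F}{b^2},\qquad\alpha=\frac q{2\beta},\qquad\gamma=\nu\left(p+\frac{c\sqrt\mu}{1-\exp(-\alpha h)}\right).
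\end{gathered}\tag{12}$$
None of these constants depends on $\widetilde w$. Note that $\|e\|_P\le p\|e\|$ and $qV\le F$.

**Theorem 1.** Suppose that, for every agent:

1. Assumptions 1–3 hold;
2. the FHOCP (6) is feasible at $t=0$;
3. $\widetilde w$ satisfies (10);
4. $\widetilde w$ also satisfies
$$\gamma\,\widetilde w<\sqrt{\varepsilon_\Omega}.\tag{13}$$

Then, for every agent:

**(i)** The FHOCP is feasible at every $t_k$, and $e(t)\in\mathcal T_k(t)\subseteq\mathcal E_k(t)$ on $[t_k,t_{k+1}]$.

**(ii)** With $\omega=\sup\|w\|\le\widetilde w$,
$$\|e(t)\|_P\le\sqrt{\mu\beta}\,\exp(-\alpha t)\,\|e(0)\|_P+\gamma\,\omega,\qquad t\ge0.\tag{14}$$

**(iii)** The error lies in $\Omega$ for all sufficiently large $t$.

*Proof.* Part (i) is proved in Appendix B and part (ii) in Appendix C. Part (iii) follows from (13) and (14). ∎

Theorem 2 of [1] claims convergence to $\Omega$ without (13) and without stating Assumption 3. It does assume that $\kappa$ steers $\Psi$ into $\Omega$ within time $h$ [1, Assumption 7], which Theorem 1 does not need. With that assumption, parts (i) and (ii) extend to disturbances that violate (13).

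**Theorem 2.** Suppose that conditions 1–3 of Theorem 1 hold, and that $\kappa$ steers the nominal system from $\Psi$ into $\Omega$ within time $h$. Suppose also that either (8) holds with $\rho(T)$ in place of $\rho(T-h)$, or $\widetilde w$ is at most half the bound in (10). Then (i) and (ii) hold.

*Proof.* See the end of Appendix B. ∎

The either/or hypothesis is there because (8) supplies a margin $\widetilde w\rho(T-h)$, whereas (6) asks for up to $\widetilde w\rho(T)$. If neither alternative nor (13) holds, we make no claim about feasibility.

**Remark 1.** For (i) and (iii) it suffices that (8) hold for $t\ge T$. Appendix B uses it only at such times, and Appendix C can be started at the first $t_k\ge T$. This matters when an agent's neighbors start far from its goal.

**Remark 2.** For coupled agents, Assumption 3 can be enforced by a change of protocol in the spirit of [8]. Let all pairs communicate, and let the agents plan in a fixed order. Each agent imposes all distance constraints that involve it against every point of the other agents' latest *tubes*. Beyond its horizon, a tube is continued by the left side of (8).

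Between plans $k$ and $k+1$ of agent $i$, every other agent replans exactly once, against tube $k$ of agent $i$. That tube therefore satisfies the updated constraints on $[t_{k+1},t_k+T]$, which is Assumption 3. Under the remaining hypotheses, part (i) then gives (3) for the true positions of both agents in each pair.

## V. Counterexamples

Both examples use $f_i(x,u)=u$ and
$$h=1,\quad L=\tfrac1{10},\quad P=I,\quad Q=KI,\quad R=K^{-1}I,\quad\kappa(e)=-Ke,\quad a=1,$$
where $K>0$. Agents and obstacles have radius $1$, and $\varepsilon=1/100$. The inequality in (7) holds with equality, and $L_V=2$. An agent that has not yet planned is predicted to be at rest, and predictions are continued beyond their horizon by $\kappa$.

Completing the square shows that the cost in (6) equals
$$\|e(t_k)\|^2+K^{-1}\int_{t_k}^{t_k+T}\|\bar u+K\bar e\|^2\,dt .$$
Hence, whenever it is admissible, the unique optimal trajectory is
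$$\bar e_k(t_k+s)=\exp(-Ks)\,e(t_k),\qquad\bar u_k=-K\bar e_k.\tag{15}$$

**Example 1 (the bound (10) does not give convergence to $\Omega$).** Take $\mathcal D=[-100,100]$ with one obstacle centered at $50$. Two agents with sensing range $20$ start at their goals $-5$ and $5$. Choose any $\widetilde w\in(0,1/5]$ and any $K\ge10$ with $K\exp(-K)\le\widetilde w$. Set
$$T=2,\qquad\widetilde u=2K,\qquad b=2\widetilde w/K,\qquad w\equiv\widetilde w.$$
One instance is $\widetilde w=1/5$, $K=10$, $b=1/25$.

All hypotheses of [1, Theorem 2] hold:

- The agents are neighbors. The input $u=-w$ holds them at their goals, so the initial conditions are feasible.
- While the other agent's predicted error lies in $[-1,1]$, the constraint set contains $[-2,2]$. Since $\widetilde w\rho(2)<1/2$, this gives (8), even with $\rho(T)$.
- Under $\kappa$, the set $\Psi$ is invariant, and after time $1$ we have $|e|\le\exp(-K)+\widetilde w/K\le b$. Thus [1, Assumption 7] holds for both the nominal and the disturbed system.
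- Since $\nu<1.2$ and $b\le1/25$, the bound in (10) exceeds $2/5$.
- The zero input is admissible at $t=0$.

Suppose that both errors lie in $[0,2\widetilde w]$ at time $k$. Then (15) respects the input bound, ends in $\Omega$, and has its tube in $[-1,1]$. It is therefore the plan, and
$$e(k+s)=\exp(-Ks)\,e(k)+\widetilde ws,\qquad0\le s\le1.$$
By induction, $e(k)\in[\widetilde w,2\widetilde w]$ for all $k\ge1$, and Assumption 3 holds as well. Consequently, for every $t\ge1$,
$$e(t)\ge\widetilde w\min_{s\ge0}\big(\exp(-Ks)+s\big)=\widetilde w\,\frac{1+\ln K}{K}>\frac32\,b .$$

The error starts in $\Omega=[-b,b]$, leaves it, and stays at distance more than $b/2$ from it. This disproves [1, Theorem 2]. The trajectories are the same if the constraint sets are frozen at their initial values. Since $\widetilde w$ may be arbitrarily small, multiplying the bound in (10) by a universal positive constant does not repair the statement.

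The faulty step is at the end of [1, Appendix I]. Containment in $\Omega$ is inferred there from ISS, without comparing the ultimate bound with the size of $\Omega$. Inequality (13) makes that comparison.

**Example 2 (Assumption 3 cannot be dropped).** Take $\mathcal D=\mathcal B(0,200)\subset\mathbb R^2$ with one obstacle centered at $(0,150)$, and set
$$K=\ln2,\quad T=7,\quad b=3/4,\quad\widetilde u=100,\quad d_i=60,\quad w\equiv0.$$
Choose $\widetilde w>0$ so small that (10), (13) and $\widetilde w\rho(7)\le1$ hold. There are three agents:

| Agent | Start | Goal |
|---|---|---|
| 1 | $(-40,-10)$ | $(40,10)$ |
| 2 | $(40,-10)$ | $(-40,10)$ |
| 3 | $(0,-10)$ | $(0,-10)$ |

Agents 1 and 2 are neighbors of agent 3, but initially they do not sense each other. Their straight paths stay at distance between $9$ and $45$ from agent 3. The endpoints of each path are more than $19$ away from the other path.

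Hence (8) holds whenever the agents are predicted on these paths. Moving the agents one at a time shows that the initial conditions are feasible. Also, $\kappa$ halves the error in time $1$, so [1, Assumption 7] holds.

The initial errors have norm below $83$, and we have $83K<\widetilde u$ and $83\cdot2^{-7}<b$. So (15) is admissible at $t=0$ and is the plan of every agent. At $t=1$, agents 1 and 2 are at the midpoints of their paths, and both midpoints are the origin. The two agents collide, and their next problems are infeasible.

## VI. Conclusions

The convergence theorem of [1] does not hold as stated. Its conclusion does hold under the additional bound (13), provided that the constraint sets are fixed or satisfy Assumption 3. Neither addition can be omitted, although we do not claim that $\gamma$ is sharp. Natural next steps are to reduce $\gamma$ and to enforce Assumption 3 for this scheme using only communication within the sensing range.

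## Appendix A: Proof of Lemma 1

Let $z=g(0,0)$. For small $\theta>0$, inequality (7) at $e=\theta z$ gives $z^\top Pg(\theta z,\kappa(\theta z))\le0$. Letting $\theta\to0$ yields $z^\top Pz\le0$, so $g(0,0)=0$.

Hence $\|g(e,u)\|\le L\|e\|+M\|u\|$, where $M=\max_{u\in\mathcal U}\|\partial_ug(0,u)\|$. It follows that (11) holds with
$$\mu=\max\left\{1,\ \frac{2\|P\|(L+M)}{\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}}\right\}.\qquad∎$$

## Appendix B: Feasibility Analysis

Put $\delta=p\nu\widetilde w$. Since $L_V\ge2pa$, the bound (10) gives
$$\delta\le\frac{a^2-b^2}{2a}\le a-b.\tag{16}$$

Suppose that plan $k$ exists. By (1),
$$\|e(t)-\bar e_k(t)\|\le\omega\rho(t-t_k),\qquad t\in[t_k,t_{k+1}],\tag{17}$$
so $e(t)\in\mathcal T_k(t)$ on this interval.

Let $\tau=t_k+T$. Define the *candidate* $y$ as the nominal trajectory that starts from $e(t_{k+1})$ at time $t_{k+1}$, uses $\bar u_k$ until $\tau$, and uses $\kappa$ on $[\tau,\tau+h]$. We show that it is admissible at $t_{k+1}$.

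**Before $\tau$.** By (17) and (1), for $t\in[t_{k+1},\tau]$,
$$\|y(t)-\bar e_k(t)\|\le\omega\rho(h)\exp(L(t-t_{k+1}))=\omega\big(\rho(t-t_k)-\rho(t-t_{k+1})\big)\le\nu\omega.\tag{18}$$
The center of the tube thus moves by no more than its radius shrinks. So the tube of $y$ lies in $\mathcal T_k(t)$, and hence in $\mathcal E_{k+1}(t)$ by Assumption 3. Moreover, $\|y(\tau)\|_P\le b+\delta\le a$, so $y(\tau)\in\Psi$.

**After $\tau$.** The candidate stays in $\Psi$, so its input lies in $\mathcal U$. Since $c\sqrt\mu\ge p$ and $1-\exp(-\alpha h)\le qh/2$, we have $\gamma\widetilde w\ge2\delta/(qh)$. Thus (13) gives $\delta/h\le qb/2$.

By (7), $\frac d{dt}V(y)\le-qV(y)$. So $\|y\|_P$ is nonincreasing, and it decreases at rate at least $qb/2\ge\delta/h$ while it exceeds $b$. Together with the convexity of $\rho$, this gives, for $s\in[0,h]$,
$$\|y(\tau+s)\|_P\le b+\delta-\frac sh\,\delta,\qquad\rho(T-h+s)\le\rho(T-h)+\frac sh\,\nu.$$
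The first inequality and (16) show that $y(\tau+h)\in\Omega$ and that $\mathcal B\big(y(\tau+s),\widetilde w\nu s/h\big)\subseteq\Psi$. By the second inequality, the tube of $y$ lies in $\Psi\oplus\mathcal B(0,\widetilde w\rho(T-h))$, which is contained in $\mathcal E_{k+1}(\tau+s)$ by (8).

The candidate is therefore admissible. Induction on $k$, for all agents together, proves (i). ∎

**Modification for Theorem 2.** In the proofs of (i) and (ii), inequality (13) is used only in the step after $\tau$. Without it, (9) still gives $\|y\|_P\le b+\delta\le a$ on $[\tau,\tau+h]$. The steering hypothesis and (9) give $y(\tau+h)\in\Omega$.

If (8) holds with $\rho(T)$, the tube constraint follows from $y\in\Psi$. If $\widetilde w$ is at most half the bound in (10), then (16) improves to $b+2\delta\le a$. In that case $\mathcal B(y,\nu\widetilde w)\subseteq\Psi$, and the tube constraint follows from (5) and (8). ∎

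## Appendix C: Convergence Analysis

For $t\in[t_k,t_{k+1}]$ and $\tau=t_k+T$, define the remaining cost of plan $k$ by
$$C_k(t)=V(\bar e_k(\tau))+\int_t^{\tau}F(\bar e_k,\bar u_k)\,ds.$$

**Step 1: comparison with $V$.** We claim that
$$\mu^{-1}V(\bar e_k(t))\le C_k(t)\le\beta\,V(\bar e_k(t)).\tag{19}$$
The left inequality follows by integrating (11) along the plan from $t$ to $\tau$ and using $\mu\ge1$.

For the right inequality, if $\bar e_k(t)\notin\Omega$, then $C_k(t)\le b^2+T\bar F=\beta b^2\le\beta V(\bar e_k(t))$.

If $\bar e_k(t)\in\Omega$, modify the plan by switching to $\kappa$ at time $t$. The new trajectory stays in $\Omega$ from then on. By (16), $\Omega\oplus\mathcal B(0,\nu\widetilde w)\subseteq\Psi$, so (5) and (8) show that it is admissible. Optimality of the plan and (9) give $C_k(t)\le V(\bar e_k(t))$.

**Step 2: decay between samples.** By (19), $\dot C_k=-F\le-qV\le-2\alpha C_k$ almost everywhere. Hence
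$$\sqrt{C_k(t)}\le\exp(-\alpha(t-t_k))\sqrt{C_k(t_k)}.\tag{20}$$

**Step 3: increase at a sample.** For pairs of functions on $[t_{k+1},\tau]$, put
$$S(z,v)=\left(V(z(\tau))+\int_{t_{k+1}}^\tau F(z,v)\,ds\right)^{1/2}.$$
This is the square root of a nonnegative quadratic form, so it obeys the triangle inequality. By (9), the candidate of Appendix B costs at most $S(y,\bar u_k)^2$. Optimality at $t_{k+1}$ and (18) then give
$$\sqrt{C_{k+1}(t_{k+1})}\le S(\bar e_k,\bar u_k)+S(y-\bar e_k,0)\le\sqrt{C_k(t_{k+1})}+c\nu\omega.\tag{21}$$

**Conclusion.** Iterate (20) and (21), starting from $C_0(0)\le\beta V(e(0))$, and sum the geometric series. For $t\in[t_k,t_{k+1}]$ we obtain
$$\sqrt{C_k(t)}\le\sqrt\beta\,\exp(-\alpha t)\,\|e(0)\|_P+\frac{c\nu\omega}{1-\exp(-\alpha h)}.$$
By (17), (19) and $\rho(h)\le\nu$, we also have $\|e(t)\|_P\le\sqrt{\mu C_k(t)}+p\nu\omega$. These two inequalities give (14). ∎

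## References

[1] A. Filotheou, A. Nikou, and D. V. Dimarogonas, "Decentralized control of uncertain multi-agent systems with connectivity maintenance and collision avoidance," arXiv:1710.09204, 2017.

[2] H. Chen and F. Allgöwer, "A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability," *Automatica*, vol. 34, 1998.

[3] D. Limón Marruedo, T. Álamo, and E. F. Camacho, "Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties," *IEEE Conference on Decision and Control*, 2002.

[4] M. Rubagotti, D. M. Raimondo, A. Ferrara, and L. Magni, "Robust model predictive control with integral sliding mode in continuous-time sampled-data nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[5] S. Yu, M. Reble, H. Chen, and F. Allgöwer, "Inherent robustness properties of quasi-infinite horizon nonlinear model predictive control," *Automatica*, vol. 50, 2014.

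[6] H. Li and Y. Shi, "Robust distributed model predictive control of constrained continuous-time nonlinear systems: A robustness constraint approach," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[7] J. Köhler, R. Soloperto, M. A. Müller, and F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems – extended version," arXiv:1910.12081, 2019.

[8] A. Richards and J. P. How, "Robust distributed model predictive control," *International Journal of Control*, vol. 80, 2007.

[9] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294, 2020.

[10] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

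[11] A. Jadbabaie, J. Yu, and J. Hauser, "Unconstrained receding-horizon control of nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 46, 2001.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
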